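# A short proof of the mean squared error expansion for local linear estimators of average causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average causal effect can be estimated by fitting a local linear regression in each treatment group and averaging the difference between the two fits. Häggström and de Luna (2013) expanded the conditional bias, variance and mean squared error of this estimator, and concluded that the regressions should be undersmoothed. We give a short proof of their expansions that computes no covariance between fitted values. The bias is an average over the rows of the smoothing matrix, and the variance is an average over its columns. A counting argument bounds the terms, so it suffices to find the limit of one row and one column. The proof covers all kernels and bandwidth sequences of the original statement, with the convention that units without a stable fit, a vanishing fraction, are left out of the average. Examples show that the statement is false without some such convention. Under standard conditions, with probability tending to one, no unit is left out.

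## 1 Introduction

When a binary treatment is not randomized, its average effect is often estimated by regressing the outcome on a confounder in each treatment group and averaging the fitted curves over the whole sample. Averaging reduces the variance of a smoother but not the order of its bias, so a bandwidth suited to the curve is too large for the average. Cheng (1994) showed this for kernel regression. Heckman, Ichimura and Todd (1998) developed large-sample theory for trimmed local polynomial matching, and Frölich (2005) approximated the mean squared error (MSE) of matching estimators. The main theoretical result of Häggström and de Luna (2013), hereafter HL, is an expansion of the conditional bias, variance and MSE in the local linear case, their equations (6)–(9). They start from the pointwise results of Ruppert and Wand (1994) and expand the covariance of every pair of fitted values. This produces four triple sums, which are then approximated by integrals.

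In this paper we prove the expansions from Bernstein's inequality and bounded convergence. A cap on the individual smoothing weights gives a deterministic bound on every row sum and column sum of the smoothing matrix. By symmetry we then need to study only one unit, and near one unit the design density is almost constant. No covariances, moments of random denominators or derivatives of the density are needed. The argument also justifies the summation of $n$ pointwise remainder terms, which HL carry out without proof.

The closest earlier work is Lin and Han (2022), who build on Abadie and Imbens (2006) and Lin, Ding and Han (2023). In a study of regression-adjusted estimators, they show that the column sums of several smoothers, including local linear matching, estimate inverse probability weights. Han and Ding (2026) take this view of series estimators. We borrow that interpretation, but use none of these results. Restricting the size of local linear weights goes back to Stone (1977). Our counting step is a one-dimensional sample version of the covering arguments in that paper, in Devroye and Wagner (1980) and in Spiegelman and Sacks (1980). Approximating local linear weights by kernel weights, and bounding them through a smallest eigenvalue, are standard devices (Fan and Gijbels, 1996; Tsybakov, 2009).

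Section 2 defines the model and the estimator. Section 3 states the expansions and their consequences for the bandwidth, and Section 4 concludes. The whole proof is in Appendix A. Appendix B, which the proof does not use, compares our conditions with those of HL.

## 2 Model and estimation

### 2.1 Neyman–Rubin model

We observe independent and identically distributed triples $(x_i,z_i,y_i)$, $i=1,\dots,n$. The scalar covariate $x_i$ has density $f$, the treatment $z_i$ is 0 or 1, and $y_i=y_i(z_i)$ is one of two potential outcomes. For $j=0,1$ let
$$
p_j(x)=\Pr(z_i=j\mid x_i=x),\qquad \beta_j(x)=E(y_i\mid x_i=x,z_i=j).
$$
As in HL, $\mathrm{Var}(y_i\mid x_i,z_i)=\sigma_\epsilon^2$ is a positive constant. Under unconfoundedness and overlap, the average causal effect is $\tau=E\{\beta_1(x_i)-\beta_0(x_i)\}$. Conditioning on $\mathbf x$ means conditioning on all covariates and treatment assignments.

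### 2.2 Estimating average causal effects

Let $K$ be a kernel that vanishes outside $[-1,1]$. Fix a group $j$ with bandwidth $h=h_j$; we drop the index $j$ where possible. Put
$$
d_k=1\{z_k=j\},\qquad u_{ik}=\frac{x_k-x_i}{h},\qquad \mathbf a(u)=(1,u)^T,\qquad \mathbf e_1=(1,0)^T.
$$
Units $i$ and $k$ are *neighbours*, written $i\sim k$, if $|u_{ik}|\le1$. Let $m_i$ be the number of neighbours of $i$ in the whole sample, including $i$ itself.

The local linear fit at $x_i$ is $\hat\beta_j(x_i)=\sum_kS_{ik}y_k$, where
$$
S_{ik}=\frac{d_kK(u_{ik})}{nh}\,\mathbf e_1^TM_i^{-1}\mathbf a(u_{ik}),\qquad
M_i=\frac1{nh}\sum_kd_kK(u_{ik})\,\mathbf a(u_{ik})\mathbf a(u_{ik})^T. \tag{1}
$$
It exists when $M_i$ is invertible. Then $\sum_kS_{ik}\mathbf a(u_{ik})^T=\mathbf e_1^T$, that is,
$$
\sum_kS_{ik}=1,\qquad \sum_kS_{ik}u_{ik}=0. \tag{2}
$$

The assumptions of HL do not ensure that all $n$ fits exist. Moreover, their variance expansion can fail for the average of the fits that do exist (Examples 1 and 2 in Appendix B). A convention is therefore needed. Fix a constant $L$, and call the fit at $x_i$ *stable* if it exists and
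$$
|S_{ik}|\le L/m_i\quad\text{for all }k. \tag{3}
$$
Thus no neighbour receives more than $L$ times an equal share of the weight. Let $I_j$ be the set of units at which the fit of $\beta_j$ is stable, and let $I=I_0\cap I_1$. The estimators are
$$
\bar{\hat\beta}_j=\frac1n\sum_{i\in I}\hat\beta_j(x_i),\qquad \hat\tau=\bar{\hat\beta}_1-\bar{\hat\beta}_0.
$$
When $I$ is the whole sample, they are the plain averages studied by HL.

## 3 Selection of smoothing parameters

### 3.1 Mean squared errors

Following HL, we measure errors against the corresponding sample averages, here $\bar\beta_j=n^{-1}\sum_{i\in I}\beta_j(x_i)$:
$$
MSE_{\bar{\hat\beta}_j}=E\{(\bar{\hat\beta}_j-\bar\beta_j)^2\mid\mathbf x\},\qquad
MSE_{\hat\tau}=E\{(\hat\tau-\bar\beta_1+\bar\beta_0)^2\mid\mathbf x\}.
$$
Define the bias of row $i$ and the sum of column $k$ by
$$
b_i=\sum_kS_{ik}\beta_j(x_k)-\beta_j(x_i)\quad(i\in I),\qquad w_k=\sum_{i\in I}S_{ik},
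$$
and put $b_i=0$ for $i\notin I$. We have $\bar{\hat\beta}_j=n^{-1}\sum_kw_ky_k$, and the outcomes are independent given $\mathbf x$. Hence
$$
E(\bar{\hat\beta}_j-\bar\beta_j\mid\mathbf x)=\frac1n\sum_ib_i,\qquad
\mathrm{Var}(\bar{\hat\beta}_j\mid\mathbf x)=\frac{\sigma_\epsilon^2}{n^2}\sum_kw_k^2. \tag{4}
$$

### 3.2 Asymptotics

The regularity conditions (A1)–(A3) are listed at the start of Appendix A. They allow kernels that change sign, densities that approach zero, and all bandwidths with $h_j\to0$ and $nh_j\to\infty$. In them, $\eta$ is a lower bound for $p_j$, and $J$ is an interval containing the support of $f$. With $\mu_2=\int u^2K(u)\,du$, let
$$
B_1(j)=\frac{\mu_2}2\int\beta_j''(x)f(x)\,dx,\qquad V_1(j)=\sigma_\epsilon^2\int\frac{f(x)}{p_j(x)}\,dx,
$$
and
$$
\mathcal V_j=\frac{V_1(j)}n+\frac{V_2(j)}{n^2h_j}+V_3(j)\frac{h_j^2}n .
$$
Here $V_2(j)$ and $V_3(j)$ may be any finite constants. In particular they may be those of HL,
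$$
V_2(j)=\sigma_\epsilon^2\int K^2\int\frac1{p_j},\qquad
V_3(j)=-2\sigma_\epsilon^2\mu_2\int\Big(\frac{f'^2}{fp_j}+\frac{f'p_j'}{p_j^2}\Big),
$$
whenever these are finite. The integrals in $x$ are over the support of $f$.

**Theorem.** *Assume (A1)–(A3), and fix $L>2\|K\|_\infty/\eta$.*

*(i) We have $n-|I|=o_p(n)$ and, for $j=0,1$,*
$$
E(\bar{\hat\beta}_j-\bar\beta_j\mid\mathbf x)=B_1(j)h_j^2+o_p(h_j^2), \tag{5}
$$
$$
\mathrm{Var}(\bar{\hat\beta}_j\mid\mathbf x)=\mathcal V_j+o_p(n^{-1}), \tag{6}
$$
$$
MSE_{\bar{\hat\beta}_j}=\mathcal V_j+B_1(j)^2h_j^4+o_p(n^{-1}+h_j^4), \tag{7}
$$
$$
MSE_{\hat\tau}=\mathcal V_1+\mathcal V_0+\{B_1(1)h_1^2-B_1(0)h_0^2\}^2+o_p(n^{-1}+h_1^4+h_0^4). \tag{8}
$$

*(ii) Suppose also that $K\ge0$, that $f$ is bounded above and away from zero on $J$, and that $nh_j/\log n\to\infty$ for $j=0,1$. If $L$ is large enough, then $I$ is the whole sample with probability tending to one. Hence (5)–(8) hold for the plain averages.*

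These are equations (6)–(9) of HL. Their remainders also list $n^{-2}h_j^{-1}$, $n^{-1}h_j^2$ and $h_1^2h_0^2$. This makes no difference, because the first two are $o(n^{-1})$ and the third is at most $h_1^4+h_0^4$. For the same reason, the terms in $V_2$ and $V_3$ are absorbed by the remainder, in their statement as in ours. Deleting $n^{-1}$ from their remainder would make the statement false (Example 4).

Suppose that $B_1(j)\ne0$. By (7), $n\,MSE_{\bar{\hat\beta}_j}$ tends in probability to its smallest possible limit $V_1(j)$ exactly when $nh_j^4\to0$. The order $n^{-1/5}$, which is optimal for the curve, is therefore too large. HL minimize $V_2(j)/(n^2h_j)+B_1(j)^2h_j^4$ and obtain
$$
h_j=\Big(\frac{V_2(j)}{4B_1(j)^2}\Big)^{1/5}n^{-2/5}.
$$
This choice attains the limit $V_1(j)$. The expansion does not show that it approximates the exact minimizer, since both balanced terms are then $o(n^{-1})$.

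Finally, let $h_j\propto n^r$ with $-1<r<-1/4$. The conditional biases of $\bar{\hat\beta}_j$ and $\hat\tau$ are then $o_p(n^{-1/2})$. Their conditional variances, multiplied by $n$, tend in probability to $V_1(j)$ and $V_1(0)+V_1(1)$. These are equations (10)–(13) of HL, except that the biases must be centred at sample averages. With the population centring printed there, the setting of (ii) gives
$$
E\big[\sqrt n\{\bar{\hat\beta}_j-E\beta_j(x_1)\}\mid\mathbf x\big]
=\frac1{\sqrt n}\sum_i\{\beta_j(x_i)-E\beta_j(x_1)\}+o_p(1),
$$
which has a nondegenerate normal limit unless $\beta_j$ is constant. It is still $O_p(1)$, so the conclusion $\hat\tau-\tau=O_p(n^{-1/2})$ holds in that setting.

## 4 Conclusion

The expansions reduce to two limits for a single unit: its bias is asymptotically $\mu_2h_j^2\beta_j''(x_i)/2$, and the total weight of its outcome tends to $1\{z_i=j\}/p_j(x_i)$. Bounded convergence turns these limits into $B_1(j)$ and $V_1(j)$. The boundary of the support and the factor $\log n$ enter only when we ask that every unit have a stable fit.

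## Appendix

### A Asymptotics

We assume the following for $j=0,1$.

**(A1)** The kernel $K$ is bounded, measurable and zero outside $[-1,1]$, with $\int K=1$, $\int uK(u)\,du=0$ and $\mu_2\ne0$.

**(A2)** Almost surely, $f$ and $p_j$ are continuous at $x_1$, and $p_j\ge\eta>0$. The density $f$ vanishes outside an open interval $J$, possibly unbounded, on which $\beta_j''$ is continuous and bounded.

**(A3)** $h_j\to0$ and $nh_j\to\infty$.

Any compactly supported kernel can be brought to the form in (A1). Indeed, replacing $K(u)$ and $h$ by $RK(Ru)$ and $Rh$ changes neither the fits nor the terms of the expansions. Write $p=p_j$, $\beta=\beta_j$ and $g=fp$.

**Step 1: rows and columns are bounded.** By (3), a stable row has $\sum_k|S_{ik}|\le L$. For $i\in I$, Taylor's formula and (2) give
$$
\frac{b_i}{h^2}=\frac12\sum_kS_{ik}u_{ik}^2\,\beta''(\xi_{ik}), \tag{9}
$$
with $\xi_{ik}$ between $x_i$ and $x_k$. Hence $|b_i|/h^2\le L\|\beta''\|_\infty/2$.

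For a column $k$, suppose that $N$ units lie in $[x_k,x_k+h]$. They are all neighbours of one another, so each has $m_i\ge N$, and their values $1/m_i$ sum to at most one. The same holds for $[x_k-h,x_k]$. Therefore
$$
|w_k|\le L\sum_{i\sim k}\frac1{m_i}\le2L. \tag{10}
$$

**Step 2: one row and one column converge.** We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $Z$ is a sum of independent centred variables, each at most $A$ in absolute value, and $\mathrm{Var}(Z)\le v$, then
$$
\Pr(|Z|>s)\le2\exp\{-s^2/(2v+2As/3)\}.
$$

Let $\phi$ be bounded, measurable and zero outside $[-1,1]$. Condition on units $1$ and $i$, and suppose that $f\le C$ on $[x_i-h,x_i+h]$. For $k\notin\{1,i\}$, the variables $d_k\phi(u_{ik})$ are independent and bounded. They have mean $h\int\phi(u)g(x_i+hu)\,du$ and variance at most $2Ch\|\phi\|_\infty^2$. The terms with $k\in\{1,i\}$ are negligible after division by $nh$. So, for each $\varepsilon>0$ and all large $n$,
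$$
\Pr\Big(\Big|\frac1{nh}\sum_kd_k\phi(u_{ik})-\int\phi(u)g(x_i+hu)\,du\Big|>\varepsilon\ \Big|\ \text{units }1,i\Big)\le2e^{-cnh}, \tag{11}
$$
where $c>0$ depends only on $\varepsilon$, $C$ and a bound for $|\phi|$. The same inequality holds with $1$ and $f$ in place of $d_k$ and $g$.

Now condition on $z_1$ and $x_1=t$, where $f(t)>0$ and $f,p$ are continuous at $t$. This covers almost every value of $x_1$. Each other unit is a neighbour of unit 1 with probability $O(h)$. Hence the event in (11) occurs for some $i\sim1$ with probability $O(nh\,e^{-cnh})$, which tends to zero by (A3). By continuity at $t$, uniformly over $i\sim1$,
$$
\frac1{nh}\sum_kd_k\phi(u_{ik})=g(t)\int\phi+o_p(1),\qquad
\frac1{nh}\sum_k\phi(u_{ik})=f(t)\int\phi+o_p(1). \tag{12}
$$
In particular, $M_i=g(t)\,\mathrm{diag}(1,\mu_2)+o_p(1)$ and $m_i/(nh)=2f(t)+o_p(1)$. Substituting in (1), we obtain
$$
S_{ik}=\frac{d_kK(u_{ik})}{nh\,g(t)}\{1+o_p(1)\},\qquad\text{uniformly over }i\sim1\text{ and all }k. \tag{13}
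$$
Thus $m_i|S_{ik}|\le2\|K\|_\infty/p(t)+o_p(1)$. By the choice of $L$, all neighbours of unit 1 belong to $I_j$ with probability tending to one. This holds for both groups, so $\Pr(1\notin I)\to0$.

Insert (13) in (9) and in the first column sum. Each sum has at most $m_1=O_p(nh)$ nonzero terms, so the errors add up to $o_p(1)$. Applying (12) with $\phi(u)=u^2K(u)$ and with $\phi(u)=K(-u)$ gives
$$
\frac{b_1}{h^2}=\frac{\mu_2}2\beta''(x_1)+o_p(1),\qquad
\sum_{i\in I_j}S_{i1}=\frac{d_1f(x_1)}{g(x_1)}+o_p(1)=\frac{d_1}{p(x_1)}+o_p(1).
$$
Integrating the conditional probabilities over $(x_1,z_1)$ shows that these conclusions also hold unconditionally. The rows in $I_j\setminus I$ do not affect the second limit, because by symmetry between the units
$$
E\sum_{i\in I_j\setminus I}|S_{i1}|=\frac1nE\sum_{i\in I_j\setminus I}\sum_k|S_{ik}|\le L\Pr(1\notin I)\to0.
$$
Hence $w_1=d_1/p(x_1)+o_p(1)$.

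**Step 3: averaging.** By Steps 1 and 2 and bounded convergence,
$$
E\Big|\frac{b_1}{h^2}-\frac{\mu_2}2\beta''(x_1)\Big|\to0,\qquad
E\Big|w_1^2-\frac{d_1}{p(x_1)^2}\Big|\to0.
$$
These expectations are the same for every unit. The triangle inequality and the law of large numbers now give
$$
\frac1{nh^2}\sum_ib_i=\frac{\mu_2}{2n}\sum_i\beta''(x_i)+o_p(1)=B_1(j)+o_p(1),
$$
$$
\frac1n\sum_kw_k^2=\frac1n\sum_k\frac{d_k}{p(x_k)^2}+o_p(1)=\int\frac fp+o_p(1).
$$
By (4), and because $\mathcal V_j=V_1(j)/n+o(n^{-1})$, this proves (5) and (6). Adding the squared bias to the variance gives (7). The two groups use disjoint sets of outcomes, so their conditional variances add, which gives (8). Also $E(n-|I|)=n\Pr(1\notin I)=o(n)$. This proves (i).

**Step 4: no unit is left out under the conditions of (ii).** Since $K\ge0$, $\int K=1$ and $\int uK=0$, the kernel has positive mass on each side of zero. A nonzero linear function has at most one root, so both $\int_0^1K\mathbf a\mathbf a^T$ and $\int_{-1}^0K\mathbf a\mathbf a^T$ are positive definite. For small $h$, the interval $J$ contains $[x_i,x_i+h]$ or $[x_i-h,x_i]$, and $g$ is bounded away from zero on $J$. Hence the smallest eigenvalue of
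$$
\int K(u)\mathbf a(u)\mathbf a(u)^Tg(x_i+hu)\,du \tag{14}
$$
is at least $2\lambda$, for a constant $\lambda>0$.

Let $C=\sup f$, and apply (11) to all $n$ units. Outside an event of probability $O(ne^{-cnh})\to0$, every $i$ satisfies $\|M_i^{-1}\|\le1/\lambda$ and $m_i\le(2C+1)nh$. Then (1) gives
$$
m_i|S_{ik}|\le\sqrt2\,(2C+1)\|K\|_\infty/\lambda\quad\text{for all }i,k.
$$
Taking $L$ at least this large for both groups proves (ii). ∎

### B The regularity conditions

Conditions (A1) and (A3) ask no more than HL do. The continuity of $f$ and $p_j$ is weaker than the differentiability that their constant $V_3$ requires. The two global bounds in (A2) can be relaxed as follows.

*Overlap.* HL describe overlap as a positive lower bound on $p_j$, but their formula requires only $p_j>0$. Part (i) holds under that weaker condition whenever $V_1(j)$ is finite. To see this, take $L>2\|K\|_\infty$ and replace (3) by
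$$
\sum_k|S_{ik}|\le L,\qquad |S_{ik}|\le\frac{L}{m_i\,p(x_k)}.
$$
Step 2 still applies, by (12) and (13). The bound (10) becomes $|w_k|\le2Ld_k/p(x_k)$. The square of this bound is integrable, so Step 3 follows by dominated convergence.

*Smoothness.* If $\beta''$ is continuous on $J$ but unbounded, the integral form of Taylor's remainder gives
$$
\frac{|b_1|}{h^2}\le\frac Lh\int_{J\cap[x_1-h,\,x_1+h]}|\beta''|.
$$
Step 3 applies whenever the right side is uniformly integrable. For the densities in (ii), it is enough that the integral defining $B_1(j)$ converge absolutely, since local averages of an integrable function converge in $L^1$.

*Kernels that change sign.* Part (i) covers these kernels. In (ii), the condition $K\ge0$ is used only to bound the inverses of the matrices (14). Part (ii) therefore holds for any kernel for which these inverses are bounded uniformly in $x_i\in J$ and small $h$. We make no claim about the plain average for other kernels.

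The following examples show where the statement of HL cannot be taken literally or strengthened. In all of them $p_j=1/2$ and $K=\frac12 1_{[-1,1]}$, and all four constants of HL are finite. We take $\beta_j=0$ unless stated otherwise.

**Example 1: the plain average need not exist.** Let $f(x)=3x^2$ on $(0,1)$ and $h=n^{-2/5}$. The variables $x_i^3$ are uniform, so the gap between the two smallest covariates, multiplied by $n^{1/3}$, converges in law to a strictly positive variable. Since $n^{1/3}h\to0$, with probability tending to one the leftmost unit is its own only neighbour. Its matrix $M_i$ is then singular.

**Example 2: omitting only the nonexistent fits is not enough.** This example uses the instability studied by Seifert and Gasser (1996). Let $f$ be uniform on $(0,1)$, and let $nh\to\infty$ with $nh=o(\log n)$. Take $\lfloor1/(3h)\rfloor=n^{1-o(1)}$ disjoint cells $(s,s+3h)$. Call a cell special if it contains exactly three units:

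- one control in $s+h[1,4/3]$;
- two treated units in $s+h[5/3,2]$, at most $hn^{-2/3}$ apart.

A given cell is special with probability
$$
q\asymp(nh)^3n^{-2/3}(1-3h)^{n-3}=n^{-2/3+o(1)}.
$$
Because $1-6h\le(1-3h)^2$, two given cells are both special with probability at most $\{1+o(1)\}q^2$. The expected number of special cells tends to infinity, so by Chebyshev's inequality one exists with probability tending to one.

The three units of a special cell are neighbours of one another and of no other unit. Their fits of $\beta_1$ exist, and all use the line through the two treated observations. Extrapolation to the control gives the left treated unit a column sum of at least $n^{2/3}/3$. If all existing fits are kept, the variance in (4) is therefore at least $\sigma_\epsilon^2n^{-2/3}/9$, and (6) fails.

**Example 3: smoothness at each point of the support is not enough.** Let $f=1/2$ on $(-1,0)\cup(0,1)$, $\beta_j(x)=|x|$ and $h=n^{-2/5}$. Then $B_1(j)=0$. The covariate is uniform on $(-1,1)$, so Step 4 applies and, for large $L$, no unit is left out with probability tending to one. By (2), $b_i=0$ when $|x_i|>h$. For $s_i=x_i/h\in[-1,1]$, formula (1), inequality (11) and a union bound give, uniformly in $i$,
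$$
\frac{b_i}h=\frac12\int_{-1}^1|s_i+u|\,du-|s_i|+o_p(1)=\frac{(1-|s_i|)^2}2+o_p(1).
$$
The average bias is thus $h^2/6+o_p(h^2)$, and (5) fails.

**Example 4: $n^{-1}$ cannot be deleted from the remainder.** Let $f$ be uniform on $(0,1)$ and $h=n^{-2/5}$, so that (ii) applies and $V_1(j)=2\sigma_\epsilon^2$. Let $n_j$ be the size of group $j$. For the plain average, $\sum_kw_k=n$ by (2), and at most $n_j$ of the $w_k$ are nonzero. By (4) and the Cauchy–Schwarz inequality, the variance is at least $\sigma_\epsilon^2/n_j$. With probability bounded away from zero we have $n_j\le n/2-\sqrt n$, and then
$$
\mathrm{Var}(\bar{\hat\beta}_j\mid\mathbf x)-\frac{V_1(j)}n\ge4\sigma_\epsilon^2n^{-3/2}.
$$
Both $n^{-2}h^{-1}=n^{-8/5}$ and $n^{-1}h^2=n^{-9/5}$ are of smaller order. So no choice of $V_2$ and $V_3$ makes (6) true with the remainder $o_p(n^{-2}h^{-1}+n^{-1}h^2)$.
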